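# Regular inference as perfect graph coloring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regular inference asks for a smallest DFA consistent with a labeled sample. It can be translated into a graph whose optimal colorings describe exactly the smallest consistent automata. We ask whether this graph can be perfect.

We first give a perfect gadget for a single equality constraint, which solves an open problem of Costa Florêncio and Verwer. We then show that every sample has a perfect translation. In fact, every nonempty family of partitions of a finite set is induced by the optimal colorings of a perfect graph.

Perfection has two costs, and neither depends on a complexity assumption. It can require more colors than there are states: for one sample with a bipartite consistency graph and three-state solutions, every translation with three colors has an odd hole. It can also require exponential size: for any fixed number of states, the worst case over samples with $n$ prefixes is $2^{\Theta(n)}$ vertices.

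*Keywords:* automata induction, vertex coloring, perfect graphs, even pairs, extension complexity

## 1. Introduction

In regular inference we are given words labeled as positive or negative, and we seek a deterministic finite automaton (DFA) that respects the labels and has as few states as possible. Coste and Nicolas [6] viewed this as coloring the prefixes of the sample, with one color per state. *Inequality constraints* keep certain prefixes apart, and form the consistency graph. *Equality constraints* express determinism. Heule and Verwer [14] encoded both kinds in satisfiability. Costa Florêncio and Verwer [5] encoded both in a single graph, by attaching gadgets to the consistency graph.

Perfect graphs can be colored in polynomial time, and [5] considers them as a source of tractable instances. Its gadget contains induced 5-cycles, however, and finding one without them is left there as an open problem.

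We solve that problem. But a union of perfect gadgets need not be perfect, which raises a question that does not seem to have been asked:

> Given a sample, is there any perfect graph whose optimal colorings describe exactly its smallest consistent automata? If so, how large must it be, and can it use one color per state?

Such a graph cannot be computed in polynomial time unless $\mathbf{P}=\mathbf{NP}$. This does not settle whether it exists or how large it is. Our answers are as follows.

1. The graph always exists (Corollary 6).
2. One color per state is enough for samples with at most two solutions. It can fail for three solutions, whatever the size of the graph (Corollary 11).
3. For every fixed number $k\ge2$ of states, the worst-case size is $2^{\Theta(n)}$, where $n$ is the number of prefixes (Theorem 15).

The samples in both negative results have perfect consistency graphs, so the equality constraints are the cause.

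Apart from [5], the closest earlier work is that of DeVos and Seymour [7]. They proved that every set of 3-colorings closed under renaming is the set of extendable precolorings of some planar graph. Dvořák and Swart [8] generalized this to more colors, for graphs with excluded minors. We show that perfect graphs can express every nonempty set of partitions when the number of colors is free. Unlike planar graphs, they cannot do so with three colors. The latter proof uses a structure theorem of Chudnovsky and Seymour [4]. The size bound transfers lower bounds on extension complexity, and its tight form uses the recent preprint [9].

Section 2 fixes notation, and Section 3 presents the gadget. Section 4 constructs perfect translations. Sections 5 and 6 give lower bounds on their numbers of colors and vertices. Section 7 lists what remains open.

## 2. Background and notation

### 2.1. Regular inference

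A *sample* $S=(S_+,S_-)$ is a pair of disjoint, nonempty, finite sets of words. Let $Q$ be the set of their prefixes, that is, the state set of the augmented prefix tree acceptor, and let $n=|Q|$. All DFAs are complete. A DFA is *consistent* with $S$ if it accepts every word of $S_+$ and rejects every word of $S_-$. The least number of states of a consistent DFA is denoted by $k(S)$.

The *consistency graph* $G_c(S)$ has vertex set $Q$. It joins $p$ and $p'$ if $pw\in S_+$ and $p'w\in S_-$ for some word $w$. An *equality constraint* requires that if $u$ and $v$ share a state, then so do $x=ua$ and $y=va$, where $a$ is a letter.

**Definition 1.** *A* solution *of $S$ is the partition of $Q$ according to the state reached in a consistent DFA with $k(S)$ states.*

Equivalently, a solution is a partition with the fewest blocks that satisfies both kinds of constraints.

### 2.2. Translating regular inference

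All colorings of graphs are proper. A coloring of $G$ is *optimal* if it uses $\chi(G)$ colors. Given a map $t\colon X\to V(G)$, a coloring $c$ *induces* the partition of $X$ according to the values of $c\circ t$. The vertices in $t(X)$ are called *terminals*.

**Definition 2.** *The pair $(G,t)$* realizes *a family of partitions of $X$ if the optimal colorings of $G$ induce exactly the members of that family. A* translation *of $S$ is a pair that realizes the family of solutions of $S$.*

For $k(S)\ge3$, attaching the gadgets of [5] for $k(S)$ colors to $G_c(S)$ gives a translation. Our definition allows much more. The graph need not contain $G_c(S)$ or be built from gadgets, and it may use extra colors. It must represent all solutions, since a complete graph can trivially represent one.

### 2.3. Perfect graphs

A graph is *perfect* if chromatic number and clique number agree on all its induced subgraphs. A *hole* is an induced cycle of length at least four. An *even pair* consists of two nonadjacent vertices joined by no induced path of odd length. A *Kempe change* exchanges two colors on one component of the subgraph that they induce.

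We use the following results.

- **(P1)** Bipartite graphs, line graphs of bipartite multigraphs, and their complements are perfect. Perfection is preserved by disjoint unions, by complete joins, and by adding a vertex whose neighborhood is a clique. See [17].
- **(P2)** A 3-colorable graph is perfect if and only if it has no odd hole. This is a special case of [3].
- **(P3)** Identifying the vertices of an even pair preserves perfection [11].
- **(P4)** If a 3-connected, 3-colorable perfect graph has no even pair and no clique cutset, then it or its complement is the line graph of a bipartite graph [4].

## 3. A perfect gadget for equality constraints

Our gadget is an edge coloring instance. As in Holyer's gadgets [15], it carries information in whether two edges have the same color.

**Definition 3.** *For $k\ge3$, the graph $\Gamma_k$ has terminals $u,v,x,y$, six further vertices $s,s',p,p',r,r'$, and four disjoint sets $A,A',B,C$ of $k-2$ further vertices each. Two vertices are adjacent if they lie together in one of these ten sets:*

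| Left | Right |
|---|---|
| $\{u,s\}$ | $\{u,s'\}$ |
| $A\cup\{v\}$ | $A'\cup\{v\}$ |
| $A'\cup\{s',p'\}$ | $A\cup\{s,p\}$ |
| $B\cup\{p,r\}$ | $B\cup\{p',r'\}$ |
| $C\cup\{r',y\}$ | $C\cup\{r,x\}$ |

The gadget has $4k-2$ vertices besides its terminals, compared with $3k-2$ in [5].

**Proposition 4.** *The graph $\Gamma_k$ is perfect, and so has no induced 5-cycle. An assignment $c$ of colors from $\{1,\dots,k\}$ to its terminals extends to a $k$-coloring if and only if $c(u)=c(v)$ implies $c(x)=c(y)$.*

*Proof.* The sets within each column are disjoint. Regard the ten sets as nodes, and each vertex as an edge between the sets containing it, with $x$ and $y$ as pendant edges. This exhibits $\Gamma_k$ as the line graph of a bipartite multigraph, so it is perfect.

Suppose a $k$-coloring gives $u$ and $v$ the color $\alpha$. This color occurs in the $k$-clique $A\cup\{s,p\}$, but not on $A$ or $s$. Hence $c(p)=\alpha$, and likewise $c(p')=\alpha$. The two cliques containing $B$ now force $c(r)=c(r')$. The two containing $C$ then force $c(x)=c(y)$.

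Conversely, let the assignment satisfy the implication.

- If $c(x)\ne c(y)$, give $p,r'$ the color of $x$, and give $p',r$ the color of $y$.
- If $c(x)=c(y)$, give $p,p'$ the color of $u$, and give $r,r'$ a common color other than $c(u)$ and $c(x)$.

In both cases $B$ and $C$ each have $k-2$ colors available. Also, in both cases $c(u)=c(v)$ implies $c(p)=c(p')=c(v)$.

If $c(p)=c(v)$, give $s$ a color other than $c(u)$ and $c(v)$. Otherwise $c(u)\ne c(v)$, and we give $s$ the color of $v$. The $k-2$ colors missing from $\{s,p\}$ do not include $c(v)$, so they can be used on $A$. Treat $s'$ and $A'$ in the same way. □

## 4. Perfect translations

To translate a whole sample we use a global construction. It starts from the standard correspondence, obtained by splitting nodes, between paths in an acyclic digraph and perfect matchings. Each partition becomes a path, its blocks become arcs, and each element becomes a cut.

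**Theorem 5.** *Let $P_1,\dots,P_m$ be distinct partitions of a nonempty finite set $X$, where $m\ge1$ and $P_i$ has $k_i$ blocks. Put $q=1+\sum_i(k_i-1)$. These partitions are realized by a perfect graph with $|X|+2q$ vertices and chromatic number $q$. Up to renaming colors, each is induced by exactly one optimal coloring.*

*Proof.* Take $m$ internally disjoint directed paths from a node $s$ to a node $z$, where path $i$ has $k_i$ arcs. There are $q-1$ inner nodes. Form two cliques of size $q$,
$$K^+=\{p^+ : p\ne z\},\qquad K^-=\{p^- : p\ne s\}.$$
Join $p^+$ to $r^-$ unless $p=r$ or $(p,r)$ is an arc. The resulting graph is the complement of a bipartite graph.

A $q$-coloring of it pairs $K^+$ with $K^-$ along non-edges. The pair containing $s^+$ is the first arc of some path $i$. Following this path, we find that each of its arcs $(p,r)$ must give a pair $\{p^+,r^-\}$. Following any other path from $s$, we find that each inner node $p$ must give a pair $\{p^+,p^-\}$. So there are exactly $m$ pairings, one for each path.

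Number the blocks of each partition. For $x\in X$, let $x_i$ be the number of its block in $P_i$. Let $W_x$ contain, from each path $i$, all nodes up to and including the tail of its $x_i$-th arc. Add $x$ as a terminal vertex. For each inner node $p$, join $x$ to $p^-$ if $p\in W_x$, and to $p^+$ otherwise.

No arc enters $W_x$, so the neighborhood of $x$ is a clique of size $q-1$. Thus the graph remains perfect by (P1), and every $q$-coloring extends uniquely to $x$.

In the pairing of path $i$, the pair containing no neighbor of $x$ is the one given by the $x_i$-th arc. Hence $x$ and $y$ share a color exactly when $x_i=y_i$. □

**Corollary 6.** *Every sample has a perfect translation. If $k(S)=k$, there is one with at most $n+2k^{n+1}$ vertices.*

*Proof.* There are at most $k^n$ solutions, each with $k$ blocks. □

This construction uses more colors than states. With at most two solutions, that can be avoided.

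**Proposition 7.** *A sample with at most two solutions has a perfect translation with chromatic number $k=k(S)$.*

*Proof.* Take the cells of a $k\times k$ array, and join two cells if they differ in both row and column. This is the complement of the line graph of $K_{k,k}$, so it is perfect.

Every stable set lies in a row or a column. Hence the chromatic number is $k$, and the classes of an optimal coloring are either all the rows or all the columns. Map each prefix to the cell given by its block numbers in the two solutions. If there is only one solution, use it twice. □

## 5. Translations with three colors

We now show that Proposition 7 fails for three solutions. Throughout this section, $X=\mathbb Z_3^3$. A *coordinate coloring of type $i$* is a map $x\mapsto\pi(x_i)$, where $\pi$ is a bijection from $\mathbb Z_3$ to the three colors. Two observations will be used repeatedly.

- **(C1)** Distinct coordinate colorings differ on at least 18 of the 27 points.
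- **(C2)** Each class of a coordinate coloring is a *plane* $\{x:x_i=\alpha\}$, and this plane determines the type.

### 5.1. A sample with three solutions

Let the alphabet be $\{a_1,a_2,a_3\}$, and let $\#(w)\in X$ list the letter counts of $w$ modulo 3. The $i$-th *counter* is the three-state DFA that tracks $\#(w)_i$ and accepts when it is zero. Call $w$ *positive* if $\#(w)=0$, and *negative* if no coordinate of $\#(w)$ is zero. All three counters classify these words correctly.

**Lemma 8.** *Up to isomorphism, the counters are the only DFAs with at most three states that accept all positive words and reject all negative words.*

*Proof.* Consider such a DFA. Suppose $\#(w)$ and $\#(w')$ differ in every coordinate. A suffix that makes $w$ positive makes $w'$ negative, so $w$ and $w'$ reach different states.

For each $x\in X$, choose a word $w_x$ with count $x$, and color $x$ by the state that $w_x$ reaches. Greenwell and Lovász [13] proved that any assignment of three colors to $X$ that separates all pairs differing in every coordinate is a coordinate coloring. So ours has the form $\pi(x_i)$.

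Replacing one $w_x$ by another word with the same count changes the coloring in at most one point. By (C1), it changes nothing. Thus every word $w$ reaches the state $\pi(\#(w)_i)$, which determines the transitions. The words $\epsilon$, $a_1a_2a_3$ and $(a_1a_2a_3)^2$ determine the start and accepting states. □

**Proposition 9.** *There is a sample $S^*$ with bipartite consistency graph whose smallest consistent DFAs are exactly the three counters, and whose prefixes take all 27 counts.*

*Proof.* Write $a=a_1$ and $b=a_2$. In a DFA with at most three states, $a^{6j}$ acts like $a^6$ for every $j\ge1$.

Let $D_1,\dots,D_\ell$ be the DFAs with at most three states that are not counters. Obtain $D_j'$ from $D_j$ by moving the start state along $a^6b^3$, and accepting in those states from which $D_j$ accepts $b^3a^6$. If $D_j'$ were a counter, then $a^6$ and $b^3$ would act trivially, and $D_j'$ would equal $D_j$. So by Lemma 8, $D'_j$ misclassifies some positive or negative word $w_j$.

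Let $w_{\ell+1}$ be a positive word whose prefixes take all 27 counts. The sample $S^*$ consists of the words
$$z_j=a^{6j}\,b^3\,w_j\,b^3\,a^{6j}\qquad(1\le j\le \ell+1),$$
where $z_j$ has the label of $w_j$. Since $\#(z_j)=\#(w_j)$, the counters are consistent with $S^*$. Each $D_j$ misclassifies $z_j$. The prefixes of $z_{\ell+1}$ take all counts.

For $i\ne j$, a common suffix of $z_i$ and $z_j$ lies within their final runs of $a$. So every edge of $G_c(S^*)$ joins a prefix beginning with $a^{6i}b$ to one beginning with $a^{6j}b$, where $z_i$ and $z_j$ have opposite labels. Coloring such prefixes by these labels shows that the graph is bipartite. □

### 5.2. Perfect graphs with chromatic number three

**Theorem 10.** *No perfect graph with chromatic number three realizes the three coordinate partitions of $X$.*

*Proof.* Call $(G,t)$ *good* if $G$ is perfect, $c\circ t$ is a coordinate coloring for every 3-coloring $c$ of $G$, and all three types occur. Suppose that a good pair exists. Choose one with the fewest vertices and, subject to that, the most edges.

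Any two points of $X$ are separated by some type. So $t$ is injective, and $G$ has at least 27 vertices. A Kempe change leaves one color class untouched, so by (C2) it preserves the type.

We reduce $G$ to the graphs of (P4) in three steps, and exclude those graphs in two more.

*Step 1: $G$ has no even pair. In particular, it is connected.*

We use the familiar Kempe argument for even pairs [2, 11]. Let $u,v$ be an even pair, and let $c(u)\ne c(v)$. Then $u$ and $v$ lie in different components of the subgraph with these two colors, since a shortest path between them there would be odd and induced. So a Kempe change makes their colors equal.

The graph obtained by identifying $u$ and $v$ therefore has 3-colorings of all three types. Each of its 3-colorings gives one of $G$, and it is perfect by (P3). This is a smaller good pair, a contradiction.

*Step 2: Suppose $V(G)$ is partitioned into a clique $C$ and nonempty sets $Y_1,Y_2$ with no edges between them. Then $|C|=2$, and one of $Y_1,Y_2$ is a single vertex adjacent to both vertices of $C$.*

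We have $1\le|C|\le3$. Fix the colors on $C$, and consider only 3-colorings extending them. This loses nothing up to renaming. The restrictions of such colorings to $Y_1$ and $Y_2$ can be combined freely.

If the colors of terminals could vary on both sides, (C1) would give each side at least 18 terminals. So we may assume that every terminal in $Y_2$ always has the same color.

Delete $Y_2$, and complete $C$ to a triangle $T$ with $3-|C|$ new vertices. The resulting graph $G'$ is perfect by (P1). Extend the fixed colors on $C$ to $T$, and choose one coloring $\gamma$ of $G$. Define $h\colon G\to G'$ by sending each $y\in Y_2$ to the vertex of $T$ with color $\gamma(y)$, and fixing all other vertices.

The map $h$ is a homomorphism, so every 3-coloring of $G'$ pulls back to $G$. Conversely, each coloring of $G$ under consideration gives a coloring of $G'$ with the same terminal colors. Hence $(G',h\circ t)$ is good, and minimality gives $|Y_2|\le3-|C|$. In particular, $|C|\ne3$.

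Suppose $|C|=1$. The two colors not on $C$ can be exchanged on $Y_2$, so all terminals in $Y_2$ have the color of $C$. The new vertices of $G'$ are then not terminals, and deleting them leaves a smaller good pair. So $G$ has no cut vertex, and the claim follows.

*Step 3: Removing ears.*

An *ear* is a vertex of degree two whose neighbors are adjacent. The edge between these neighbors is its *base*. No two ears are adjacent, since their common neighbor would be a cut vertex. A base lies in no second triangle, since the ear and the third vertex of that triangle would be an even pair.

Let $H$ be $G$ with all its ears deleted. We check the hypotheses of (P4). Since $27\le|V(H)|+|E(H)|$, the graph $H$ has more than three vertices. Induced paths between its vertices avoid ears, so $H$ is connected and has no even pair.

Suppose $H$ has a clique cutset. Assign each ear to a side that, together with the cutset, contains its base. This gives a partition as in Step 2 in which neither side is a single ear, which is impossible.

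Suppose that nonadjacent vertices $u,v$ form a cutset of $H$. As $H$ has no cut vertex, each component of $H-\{u,v\}$ contains the interior of an induced $u$–$v$ path. Two such paths through different components form a hole, which must be even. So all induced $u$–$v$ paths of $G$ have the same parity, and by Step 1 they are odd.

It follows that $G+uv$ has no odd hole. Moreover, if $c(u)=c(v)$, then no two-colored path joins $u$ and $v$, since a shortest one would be even and induced. A Kempe change therefore separates their colors. So $G+uv$ has 3-colorings of all types, and it is perfect by (P2). This contradicts the choice of $G$.

Thus $H$ is 3-connected. By (P4), $H$ or its complement is the line graph of a bipartite graph $B$, which we take without isolated nodes.

*Step 4: $H$ is not the complement of the line graph of $B$.*

Suppose it is. Every nonempty stable set of $H$ consists of edges of $B$ with a common end, which we call a *center* of the set. Take one 3-coloring of $G$ of each type, and any edge $e$ of $B$. In each coloring, the class of $e$ in $H$ has an end of $e$ as a center. So two of the colorings have classes with the same center $z$. Rename the color of these classes to 1.

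In either coloring, let $f$ be an edge at $z$ with color $\beta\ne1$. Its neighbors of color 1 in $G$ are all ears, and the other neighbor of each such ear has the third color. Hence $f$ and these ears form a component in the colors $1,\beta$. A Kempe change gives $f$ the color 1 and alters no other vertex of $H$.

Repeating this, we arrange in both colorings that the vertices of $H$ with color 1 are exactly the edges at $z$. An ear has color 1 exactly when neither of its neighbors does. The two colorings now share a class but have different types, contrary to (C2).

*Step 5: $H$ is not the line graph of $B$.*

Suppose it is. Then $B$ has maximum degree at most three. The base of an ear consists of two edges meeting at a node of $B$. That node has degree two, because the base lies in no second triangle. Adding a pendant edge at each such node shows that $G$ itself is the line graph of a connected bipartite graph $B'$ of maximum degree at most three.

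Take two copies of $B'$, and join each node of degree $d$ to its copy by $3-d$ parallel edges. The resulting multigraph $M$ is connected, cubic and bipartite. We regard the terminals as edges of the first copy. Every 3-edge-coloring of $B'$ extends to $M$, by repeating it on the second copy and using the missing colors on the joining edges.

The complement of a perfect matching of $M$ consists of even cycles. So every perfect matching is a class of a 3-edge-coloring, and it meets the terminals in a plane. The indicator vectors of the nine planes span a space $W\subseteq\mathbb R^X$ of dimension 7, which contains the constant vectors.

Orient $M$ from one side of its bipartition to the other, and let $f$ be a real circulation. Its values sum to zero at each node. For small $\delta>0$, the vector $\frac13+\delta f$ is nonnegative and sums to one at each node. By Birkhoff's theorem (see [17]), it is a convex combination of perfect matchings. Hence the restriction of $f$ to the terminals lies in $W$.

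Contract all nonterminal edges of $M$. This gives a connected multigraph $M'$ with 27 edges, possibly including loops. Every circulation of $M'$ extends to one of $M$, by routing flow inside the contracted parts. Comparing dimensions gives
$$27-|V(M')|+1\le7,$$
so $M'$ has at least 21 nodes. Its degrees sum to 54, so some node has degree at most two. Therefore $M$ has an edge cut consisting of one or two terminals.

In a 3-edge-coloring, each class is a perfect matching, so all three classes meet this cut with the same parity. One class misses the cut, so the parity is even. The cut thus consists of two terminals that have the same color in every coloring. But some type separates them, a contradiction.

Steps 4 and 5 exclude both outcomes of Step 3, so no good pair exists. □

**Corollary 11.** *The sample $S^*$ has a bipartite consistency graph, satisfies $k(S^*)=3$, and has exactly three solutions. Every translation of it with chromatic number three contains an odd hole.*

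*Proof.* Restrict the translation map to 27 prefixes with distinct counts, and apply Theorem 10 and (P2). □

By Theorem 5, the same sample has a perfect translation with seven colors.

## 6. Bounds

The graph of Corollary 6 contains one path for every solution. We show that its exponential size cannot be avoided, however many colors are allowed.

Let $\mathrm{STAB}(G)$ be the convex hull of the indicator vectors of the stable sets of $G$. For a polytope $P$, let $\mathrm{sxc}(P)$ be its *semidefinite extension complexity*. This is the least $\ell$ such that $P$ is an affine image of an affine slice of the cone of $\ell\times\ell$ positive semidefinite matrices. It does not increase on passing to faces or affine images. Transferring lower bounds in this way is a standard method, see [10]. We use two results.

- **(E1)** If $G$ is perfect, then $\mathrm{sxc}(\mathrm{STAB}(G))\le|V(G)|+1$. This is the theta body description of Grötschel, Lovász and Schrijver, see [17, Chapter 67].
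- **(E2)** There are a constant $\eta>0$ and arbitrarily large graphs $T$ with $\mathrm{sxc}(\mathrm{STAB}(T))\ge2^{\eta|V(T)|}$ [9, Appendix B].

**Definition 12.** *Let $H$ be a graph without isolated vertices, and let $k\ge2$. Over the alphabet $V(H)\cup\{a\}$, the sample $S(H,k)$ is given by*
$$S_-=\{\epsilon,a^k\},\qquad S_+=\{a,\dots,a^{k-1}\}\cup\{uv,\,vu:\{u,v\}\in E(H)\}.$$

This sample has $k+1+|V(H)|+2|E(H)|$ prefixes.

**Lemma 13.** *The sample $S(H,k)$ has a perfect consistency graph, and its smallest consistent DFAs have $k$ states. A subset of $V(H)$ is stable if and only if, in some solution, it is the intersection of $V(H)$ with the block of $\epsilon$.*

*Proof.* In the consistency graph, $a,\dots,a^{k-1}$ form a clique, and both $\epsilon$ and $a^k$ are joined to all positive words. There are no other edges. The graph is thus built by disjoint unions and complete joins, so it is perfect.

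The clique $\epsilon,a,\dots,a^{k-1}$ forces $k$ states. In a consistent DFA with $k$ states these words reach every state, so the start state is the only rejecting one. If the letters $u$ and $v$ both lead back to it, then $uv$ is rejected. Hence the letters of $V(H)$ in the block of $\epsilon$ form a stable set.

Conversely, let $I$ be stable. Take the states $\mathbb Z_k$, with 0 as the start state and the only rejecting state. Let $a$ add one. Let the letters of $I$ fix state 0, and let all other transitions on $V(H)$ lead to state 1. This DFA is consistent, and the letters of $V(H)$ in the block of $\epsilon$ are exactly those of $I$. □

**Lemma 14.** *If $(G,t)$ is a perfect translation of $S(H,k)$, then $\mathrm{STAB}(H)$ is a linear image of a face of $\mathrm{STAB}(G)$.*

*Proof.* Since $G$ is perfect, each class of an optimal coloring meets every maximum clique. Conversely, deleting a stable set that meets every maximum clique lowers the clique number, and hence the chromatic number. So such a set is a class of an optimal coloring.

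The equations $x_{t(\epsilon)}=1$ and $\sum_{w\in K}x_w=1$, for all maximum cliques $K$, define a face of $\mathrm{STAB}(G)$. Its vertices are therefore exactly the classes of $t(\epsilon)$ in optimal colorings. By Lemma 13, the map $x\mapsto(x_{t(v)})_{v\in V(H)}$ sends this face onto $\mathrm{STAB}(H)$. □

**Theorem 15.** *Fix $k\ge2$. Every sample with $n$ prefixes and $k(S)=k$ has a perfect translation with $2^{O(n)}$ vertices. For infinitely many $n$, there is such a sample, with a perfect consistency graph, all of whose perfect translations have $2^{\Omega(n)}$ vertices.*

*Proof.* The upper bound is Corollary 6. For the lower bound, let $T$ be a graph from (E2) with $N$ vertices. The size of our sample depends on the number of edges, so we first pass to a sparse graph. We use the branching argument of Johnson and Szegedy [16].

Fix a constant $d$. While some vertex has degree above $d$, branch on whether it belongs to the stable set. If it does not, delete it. If it does, delete it together with its neighbors. Each branch has at most $N$ steps, and at most $N/d$ of them are of the second kind. For sufficiently large $d$, the number of leaves is therefore at most
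$$\sum_{j\le N/d}\binom Nj\le2^{\eta N/2}.$$
Thus $\mathrm{STAB}(T)$ is the convex hull of at most $2^{\eta N/2}$ polytopes $P_i$. Each is a translate of the stable set polytope of an induced subgraph with maximum degree at most $d$.

Balas's construction [1] gives $\mathrm{sxc}(\mathrm{STAB}(T))\le\sum_i(\mathrm{sxc}(P_i)+1)$. To see this, write
$$P_i=\{\pi_i(Y)+b_i:Y\succeq0,\ L_i(Y)=c_i\}$$
with linear maps $\pi_i,L_i$. The convex hull consists of the points $\sum_i(\pi_i(Y_i)+\lambda_ib_i)$ with
$$Y_i\succeq0,\qquad \lambda_i\ge0,\qquad L_i(Y_i)=\lambda_ic_i,\qquad \sum_i\lambda_i=1.$$
Here $\lambda_i=0$ forces $\pi_i(Y_i)=0$, because $P_i$ is nonempty and bounded.

So one of the subgraphs, say $H$, has $\mathrm{sxc}(\mathrm{STAB}(H))\ge2^{\eta N/2}-1$. Give each isolated vertex of $H$ a new neighbor. The old polytope is a face of the new one, so the bound persists.

The sample $S(H,k)$ has $n=O(N)$ prefixes. By Lemma 14 and (E1), each of its perfect translations has at least $2^{\eta N/2}-2$ vertices. By the upper bound, $n$ tends to infinity with $N$. □

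A weaker bound follows without the preprint [9]. Göös, Jain and Watson [12] give bounded-degree graphs on $N$ vertices whose stable set polytopes have linear extension complexity $2^{\Omega(N/\log N)}$. For a perfect graph on $\ell$ vertices, this complexity is $\ell^{O(\log \ell)}$ [18]. Lemma 14 then gives a lower bound of $2^{\Omega(\sqrt{n/\log n})}$ vertices.

If the number of states may grow, two letters are enough for a superpolynomial bound.

**Corollary 16.** *There are arbitrarily large samples over a binary alphabet, with perfect consistency graphs, all of whose perfect translations have $2^{\Omega(\sqrt n)}$ vertices.*

*Proof.* Number the vertices of the graph $H$ above $1,\dots,h$, and put $k=2h+1$. In $S(H,k)$, replace each letter $v$ by the word $a^vb$. The new sample has $O(N^2)$ prefixes. The words that encode edges end in $b$, so the consistency graph changes only by isolated vertices.

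The first two paragraphs of the proof of Lemma 13 apply with these words in place of letters. For the converse, given a stable set $I$, let $a$ add one modulo $k$. Let $b$ send the states in $I$ to 0 and all other states to $h$. Then $a^vb$ reaches 0 exactly when $v\in I$, and the word of every edge reaches the accepting state $h$. So Lemma 14 applies as before, and gives a lower bound of $2^{\Omega(N)}$. □

## 7. Conclusions

A single equality constraint can be expressed by a small perfect graph, and a whole sample can always be expressed by some perfect graph. That graph may need exponentially many vertices, and more colors than the automaton has states. Both can happen when the consistency graph is already perfect, and no choice of gadgets prevents them.

Two questions remain open.

**More than three colors.** Theorem 10 relies on (P4), which covers only three colors. We have not shown that $k$ colors can fail for $k$ states when $k\ge4$. Nor have we excluded that some fixed number of colors suffices for all samples with three-state solutions.

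**Growing automata.** When the number of states is unrestricted, our results place the worst-case size between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. Over a binary alphabet, our lower bound is only $2^{\Omega(\sqrt n)}$.
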